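# When More Delay Buys No More Observations: Saturated Sensor Activation for Delayed Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who delays the observations of a discrete event system can keep more sensors active without losing opacity. This work asks whether the gain ever stops. We call a finite-state sensor activation policy *saturated* if it is maximal among the $K$-delayed opaque policies for all sufficiently large $K$. A system with two states may have no such policy. For systems modeled by nondeterministic finite automata, we prove that deciding whether one exists is 2EXPTIME-complete, and we compute the least delay of a saturated policy in doubly exponential time. Over systems with $N$ states, the largest finite value of this delay is $2^{2^{\Theta(N)}}$. Both lower bounds hold even if every event has a sensor and only one state is non-secret.

## I. Introduction

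A discrete event system is opaque if an eavesdropper can never be certain that its state is secret [2]. Opacity can be enforced by switching sensors off [3] or by holding observations back [4]. Wang, Baldi, Yu and Yin [1] combine the two mechanisms. For a given delay $K$, they define $K$-delayed opacity and synthesize an inclusion-maximal sensor activation policy that guarantees it.

The delay, however, is chosen by the defender, and a policy that is maximal for one delay may be improvable for a larger one. It is therefore natural to look for a policy that no further delay can improve. We call such a policy *saturated*, and we study two problems: i) Existence: does the system have a saturated policy? ii) Size: how much delay does such a policy need?

To our knowledge, these problems have not been considered. The methods in [1], [3], [5], [6] enforce safety properties, with any delay bound fixed in advance, while [7] optimizes over a prescribed finite class of policies. In these settings, an optimal policy exists whenever an admissible one does. Opacity for *some* finite delay is not a safety property, and beyond safety, most permissive strategies are known not to exist in general [8]. Bounds on delays are available for active diagnosis [9] and for games [10], [11]. They concern the delay at which an objective can be met. Here, switching all sensors off enforces opacity with zero delay as soon as a non-secret state is reachable, so the difficulty comes from maximality.

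The contributions, all for finite-state policies, are as follows.

- We characterize saturation by extensions of a single sensing decision (Theorem 1). A two-state example shows that saturated policies may not exist. It also shows that, when they do exist, the greedy synthesis of [1] may miss them for every $K$.
- We decide existence, and synthesize a saturated policy of least delay, in doubly exponential time. This delay is at most $2^{O(2^N)}$ for a system with $N$ states (Theorem 2).
- We prove that existence is 2EXPTIME-hard and that the least delay can be $2^{2^{\Omega(N)}}$ (Theorem 4). By comparison, a fixed set of sensors that gives opacity for some delay already does so for delay $N2^N$ (Lemma 1).

Section II fixes the model. Section III introduces saturation and its verification. Section IV treats synthesis, Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

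Let $G=(X,E,\alpha,X_0)$ be a nondeterministic finite automaton with $N$ states, secret states $X_S\subseteq X$, and observable events $E_o\subseteq E$. We write $\alpha(\iota,s)$ for the set of states reached from $\iota\subseteq X$ by a string $s$. Under a *decision* $\theta\subseteq E_o$, the events in $\theta$ are *monitored* and all others are *hidden*. Let $\phi(\iota,\theta)$ be the set of states reachable from $\iota$ by zero or more hidden events.

A *policy* $\Omega=(R,\Theta)$ consists of a complete deterministic finite automaton $R=(Q,E,\omega,q_0)$ and a map $\Theta:Q\to2^{E_o}$, with $\omega(q,e)=q$ whenever $e\notin\Theta(q)$. Its decision after $s$ is $\theta(s)=\Theta(\omega(q_0,s))$. The projection $P_\Omega$ erases the events that are hidden when they occur, so $\theta(s)=\theta(P_\Omega(s))$. We write $\Omega\subseteq\Omega'$ if $\theta(s)\subseteq\theta'(s)$ for all $s\in E^*$, and $\Omega\subset\Omega'$ if moreover some inclusion is strict.

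**Definition 1** ($K$-delayed opacity [1]). A policy $\Omega$ is *$K$-delayed opaque* if every $s\in\mathcal L(G)$ with $|s|\ge K$ and $\alpha(X_0,s)\subseteq X_S$ has a prefix $s''$ with $|s''|\ge|s|-K$ such that
$$P_\Omega(s')=P_\Omega(s'')\quad\text{and}\quad\alpha(X_0,s')\not\subseteq X_S\quad\text{for some }s'\in\mathcal L(G).$$
It is *$K$-optimal* if, in addition, no $\Omega'\supset\Omega$ is $K$-delayed opaque.

The $K$-optimal policies are the solutions of [1, Problem 1].

A *history* of $\Omega$ is a finite or infinite sequence of events, each monitored when it occurs. It need not be executable in $G$. For a finite history $w$, let $\Omega/w$ be the policy restarted at $\omega(q_0,w)$. Given a starting set $\iota\subseteq X$, define
$$\iota_\epsilon=\iota,\qquad B_w=\phi(\iota_w,\theta(w)),\qquad \iota_{we}=\alpha(B_w,e).$$
The *estimate* $B_w$ is the set of states reached from $\iota$ by strings with projection $w$. A set of states is *exposed* if it is nonempty and contained in $X_S$. A string $s$ executable from $\iota$ is exposed if $B_{P_\Omega(s)}$ is.

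Let $\kappa(\Omega,\iota)$ be the supremum, over strings executable from $\iota$, of the number of consecutive exposed prefixes. A violation of Definition 1 is exactly a string whose last $K+1$ prefixes are exposed. Hence
$$\Omega\text{ is $K$-delayed opaque}\iff\kappa(\Omega,X_0)\le K.\tag{1}$$

**Example 1.** Our running example has $X=\{0,1\}$, $X_S=\{1\}$, $E=E_o=\{a,b\}$, and transitions
$$0\xrightarrow{a}1,\qquad1\xrightarrow{a}1,\qquad1\xrightarrow{b}0.$$
Let $\Omega_b$ always monitor $b$ alone. Starting from $\{0\}$, all its estimates equal $\{0,1\}$, so $\kappa(\Omega_b,\{0\})=0$. Starting from $\{1\}$, every string $a^k$ is exposed, so $\kappa(\Omega_b,\{1\})=\infty$. □

## III. Saturated Policies

### A. Saturation and Leaks

We say that $\Omega$ *leaks on* $\iota$ if $\kappa(\Omega,\iota)=\infty$.

**Definition 2** (Saturation). A policy $\Omega$ is *saturated on* $\iota$ if it does not leak on $\iota$, but every $\Omega'\supset\Omega$ does. When $\iota=X_0$, we simply say *saturated*. The *saturation delay* is
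$$K^*(G)=\min\{\kappa(\Omega,X_0):\Omega\text{ is saturated}\},\qquad\min\emptyset=\infty.$$

By (1), a policy is saturated if and only if it is $K$-optimal for all sufficiently large $K$. For $K<K^*(G)$, every $K$-optimal policy can be enlarged at the price of a longer finite delay. For $K\ge K^*(G)$, some $K$-optimal policy cannot.

An estimate has a *hidden cycle* if one of its states lies on a cycle of $G$ whose events are all hidden under the current decision. A history is *leaking* in either of two cases:

- it is finite, and its last estimate is exposed and has a hidden cycle;
- it is infinite, and all but finitely many of its estimates are exposed.

**Lemma 1.** The following are equivalent: i) $\Omega$ leaks on $\iota$; ii) $\kappa(\Omega,\iota)>|Q|N2^N$; iii) $\Omega$ has a leaking history from $\iota$.

*Proof.* Clearly i) implies ii).

Assume ii), and fix a run with more than $|Q|N2^N$ consecutive exposed prefixes. Two of them, $s_1$ and $s_1s_2$, have the same policy state, estimate and system state. The policy state and the estimate evolve deterministically with the events. Thus $s_1s_2s_2\cdots$ is executable and is exposed from $s_1$ onward. Its projection is a leaking history, finite if $s_2$ has no monitored event and infinite otherwise.

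Assume iii). In the finite case, reach the hidden cycle and repeat it. In the infinite case, take executable strings that project to longer and longer prefixes of the history. Both give arbitrarily many consecutive exposed prefixes. ∎

Write $\theta=\theta(\epsilon)$ and $B=\phi(\iota,\theta)$. Lemma 1 gives the following recursion.

**(R1)** $\Omega$ leaks on $\iota$ if and only if $B$ is exposed and has a hidden cycle, or $\Omega/e$ leaks on $\alpha(B,e)$ for some $e\in\theta$.

### B. Verification of Saturation

For a nonempty $D\subseteq E_o\setminus\theta$, the *extension* $\Omega^D$ starts with the decision $\theta\cup D$. If its first observed event is $e\in\theta$, it continues as $\Omega/e$. If that event is in $D$, it continues as $\Omega$. With $B^D=\phi(\iota,\theta\cup D)$, (R1) becomes:

**(R2)** $\Omega^D$ leaks on $\iota$ if and only if at least one of the following holds:

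- $B^D$ is exposed and has a hidden cycle under $\theta\cup D$;
- $\Omega/e$ leaks on $\alpha(B^D,e)$ for some $e\in\theta$;
- $\Omega$ leaks on $\alpha(B^D,e)$ for some $e\in D$.

**Theorem 1.** A policy $\Omega$ is saturated on $\iota$ if and only if it does not leak on $\iota$ and, for every finite history $w$ and every nonempty $D\subseteq E_o\setminus\theta(w)$, the policy $(\Omega/w)^D$ leaks on $\iota_w$.

*Proof.* Assume throughout that $\Omega$ does not leak on $\iota$. Let $\Omega^{w,D}$ be the finite-state policy that follows $\Omega$ but switches to $(\Omega/w)^D$ upon observing $w$. Call $s$ *special* if $P_\Omega(s)=w$ and no event of $D$ follows the last event of $s$ monitored by $\Omega$. For $w=\epsilon$, the latter means that $s$ contains no event of $D$.

The decision of $\Omega^{w,D}$ is $\theta(w)\cup D$ after special strings and $\theta(s)$ after all other strings $s$. Hence $\Omega\subset\Omega^{w,D}$. Histories that do not begin with $w$ have the same decisions and estimates under both policies. By Lemma 1, $\Omega^{w,D}$ leaks on $\iota$ if and only if $(\Omega/w)^D$ leaks on $\iota_w$.

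(*Necessity*): If $\Omega$ is saturated on $\iota$, then every $\Omega^{w,D}$ leaks on $\iota$.

(*Sufficiency*): We use the monotonicity of dynamic observations (cf. [7]). If $\Omega_1\subseteq\Omega_2$, induction on $s$ gives $P_{\Omega_1}(s)=P_{\Omega_1}(P_{\Omega_2}(s))$. So the estimate after $s$ under $\Omega_2$ is contained in that under $\Omega_1$, and $\kappa(\Omega_1,\iota)\le\kappa(\Omega_2,\iota)$.

Let $\Omega'\supset\Omega$, and let $w$ be a shortest string with $\theta(w)\ne\theta'(w)$. The two policies project $w$ to the same string, and their decisions differ after that string too. By minimality, $w$ is a history of both. Put $D=\theta'(w)\setminus\theta(w)$.

Along a special string $s$, the two policies take the same decisions until $w$ has been observed. The rest of $s$ avoids $\theta(w)\cup D=\theta'(w)$, so $\theta'(s)=\theta(w)\cup D$. Therefore $\Omega^{w,D}\subseteq\Omega'$, and $\Omega'$ leaks on $\iota$. ∎

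In particular, saturation is *hereditary*: if $\Omega$ is saturated on $\iota$, then $\Omega/w$ is saturated on $\iota_w$.

**Example 2.** In Example 1, suppose that $\Omega$ is saturated on $\{1\}$, and consider its first decision $\theta$.

- If $\theta=\{b\}$, then $\Omega$ leaks through the hidden $a$-loop.
- If $\theta=\emptyset$, all estimates of $\Omega^{\{a\}}$ equal $\{0,1\}$, so this extension does not leak.
- If $\theta=\{a\}$, then $\Omega/a$ does not leak on $\{1\}$, and hence $\Omega$ does not leak on $\{0\}$. By (R2), $\Omega^{\{b\}}$ does not leak on $\{1\}$.

Thus $\theta=\{a,b\}$. By heredity, the same decision is taken after every $a^k$, and then $aaa\cdots$ is leaking. Hence $K^*=\infty$ when $X_0=\{1\}$.

When $X_0=\{0\}$, every history $w$ of $\Omega_b$ has $\iota_w=\{0\}$. The only extension is by $\{a\}$, and it leaks because $\Omega_b$ leaks on $\{1\}$. So $\Omega_b$ is saturated and $K^*=0$. □

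## IV. Synthesis of Saturated Policies

**Problem 1.** Given $G$, $X_S$ and $E_o$, decide whether $K^*(G)<\infty$. If so, find a saturated policy $\Omega$ with $\kappa(\Omega,X_0)=K^*(G)$.

Running the synthesis of [1] with a large delay does not solve this problem.

**Example 3.** Take $X_0=\{0\}$ in Example 1. The policy that starts with $\{a,b\}$ and then always uses $\{a\}$ has $\kappa=0$. The greedy rule of [1] chooses a maximal admissible decision, so it starts with $\{a,b\}$ for every $K$. Then $\iota_a=\{1\}$. By heredity and Example 2, the resulting policy is never saturated, although $K^*=0$. □

We regard a policy as the tree $w\mapsto\theta(w)$, with directions $E_o$ and labels $2^{E_o}$. Conversely, a tree generated by a finite Moore machine gives a policy once the transitions on hidden events are replaced by self-loops. We use two standard results.

- **(F1)** An alternating Büchi tree automaton with $m$ states and $d$ directions has an equivalent nondeterministic Büchi tree automaton with $2^{O(m)}$ states. It can be built in time polynomial in the input size and in $2^{\mathrm{poly}(m,d)}$ [12], [13].
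- **(F2)** Emptiness of a nondeterministic Büchi tree automaton with $M$ states is decidable in polynomial time. In the nonempty case, one obtains an accepted tree generated by a Moore machine with at most $M$ states [14].

**Theorem 2.** Problem 1 can be solved in time doubly exponential in $N+|E|$. If $K^*(G)<\infty$, then $K^*(G)\le2^{O(2^N)}$, with a constant independent of $E$.

*Proof.* We express Theorem 1 by an alternating automaton. Its $4\cdot2^N$ states are $\mathsf S(\iota,j)$ and $\mathsf L(\iota,j)$, for $\iota\subseteq X$ and $j\in\{0,1\}$. The states with $j=1$ are accepting, and the initial state is $\mathsf S(X_0,1)$. The atom $(e,q)$ sends state $q$ in direction $e$.

For a label $\theta$, let $B$ and $B^D$ be as in (R1) and (R2). Let $\mathrm{cyc}(B,\theta)$ say that $B$ is exposed and has a hidden cycle under $\theta$.

The transition of $\mathsf L(\iota,j)$ is the formula $f_j(\iota,\theta)$. It is false if $j=1$ and $B$ is not exposed. Otherwise it is
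$$\mathrm{cyc}(B,\theta)\ \vee\bigvee_{e\in\theta,\ j'\ge j}\big(e,\mathsf L(\alpha(B,e),j')\big).$$
Thus $\mathsf L(\iota,0)$ accepts exactly when there is a leaking history from $\iota$.

The transition of $\mathsf S(\iota,j)$ is
$$\neg\mathrm{cyc}(B,\theta)\ \wedge\bigwedge_{e\in\theta}\big(e,\mathsf S(\alpha(B,e),j_B)\big)\ \wedge\bigwedge_{\emptyset\ne D\subseteq E_o\setminus\theta}\chi_D,$$
where $j_B=0$ if $B$ is exposed, $j_B=1$ otherwise, and
$$\chi_D=\mathrm{cyc}(B^D,\theta\cup D)\vee\bigvee_{e\in\theta}\big(e,\mathsf L(\alpha(B^D,e),0)\big)\vee\bigvee_{e\in D}f_0(\alpha(B^D,e),\theta).$$
The $\mathsf S$-states exclude leaking histories, and $\chi_D$ is (R2). Only monitored directions are explored. By Theorem 1, a tree generated by a finite Moore machine is accepted exactly when its policy is saturated.

Now (F1) and (F2) decide existence within the stated time. If the answer is positive, they give a saturated policy with $2^{O(2^N)}$ states. Lemma 1 then bounds its delay by $2^{O(2^N)}$.

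It remains to minimize the delay. The condition $\kappa\le K$ is checked by a deterministic safety tree automaton. This is the delay observer of [1], keeping only the worst counter value of each system state (cf. [5]). Its state at $w$ is a map $\nu:\iota_w\to\{0,\dots,K\}$, initially zero. If $B_w$ is not exposed, put $U=0$ on $B_w$. Otherwise, for $x\in B_w$, put
$$U(x)=1+\sup\{\nu(x')+|s|:\ x'\in\iota_w,\ s\text{ hidden under }\theta(w),\ x\in\alpha(x',s)\}.$$
The automaton rejects if some $U(x)>K$. In each direction $e\in\theta(w)$, it sends the map $\nu'(x')=\max\{U(x):x\in B_w,\ x'\in\alpha(x,e)\}$. By induction, $U(x)$ is the largest number of final consecutive exposed prefixes of a string that has projection $w$ and reaches $x$. So the automaton accepts exactly when $\kappa\le K$.

This automaton has at most $(K+2)^N$ states. We intersect it with the nondeterministic automaton above and apply (F2) for $K=0,1,\dots$, up to the bound $2^{O(2^N)}$. The first success gives $K^*(G)$ and a policy attaining it, within doubly exponential time. ∎

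## V. Lower Bounds

By Theorem 1, a saturated policy must justify each sensor that it leaves off by a leak that would follow from switching it on. We use these justifications to verify a computation, passing through an intermediate problem on finite trees.

### A. Certified Trees

Let $\Gamma$ be a finite set of at least two *labels*. Each label $\gamma$ has a set of directions $\mathrm{Dir}(\gamma)\subseteq\{1,2\}$, and not all these sets are empty. The *go letters* and *stop letters* are
$$\Sigma_g=\{(\gamma,d):\gamma\in\Gamma,\ d\in\mathrm{Dir}(\gamma)\},\qquad\Sigma_s=\{(\gamma,0):\gamma\in\Gamma\}.$$
A *test instance* $\mathcal A$ consists of these data, a complete deterministic automaton $(V,\delta,F)$ over $\Sigma=\Sigma_g\cup\Sigma_s$ with accepting states $F$, and three sets $I_0,I_1,I_2\subseteq V$. A word *passes* $I\subseteq V$ if it is accepted from every state of $I$.

A *tree* is a finite prefix-closed set $T\subseteq\Sigma_g^*$ containing $\epsilon$, with a labeling $\lambda:T\to\Gamma$. The children of a node $y$ must be exactly the words $y(\lambda(y),d)$ with $d\in\mathrm{Dir}(\lambda(y))$. A *probe* from $y$ is a word $y'(\lambda(yy'),0)$ with $yy'\in T$.

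**Definition 3.** A tree is *certified* if its root has a probe passing $I_0$ and, for each $i\in\{1,2\}$, every node has a probe passing $I_i$.

We consider alternating Turing machines in which every non-halting configuration has two numbered successors, possibly equal. The next lemma adapts the address-comparison technique of [16].

**Lemma 2.** Fix such a machine. Let $x$ be an input and $n\ge\max(|x|,3)$, and suppose that the machine uses a tape of $2^n-1$ cells, including two end markers. In time polynomial in $n$, one can build a test instance with $|\Gamma|+|V|=O(n)$ that has a certified tree if and only if $x$ is accepted. Every certified tree is at least as high as some accepting computation tree.

*Proof.* Write a configuration as $c_1\cdots c_{2^n-1}$, with the machine state attached to the scanned symbol, and put $c_0=c_{2^n}=\#$. The $j$th symbol of its $i$th successor is a function $\mu_i(c_{j-1},c_j,c_{j+1})$.

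There are two kinds of labels. A *cell* $(\tau,k)$ consists of a triple $\tau$ of symbols and an index $k\in\{1,\dots,n\}$, and has the single direction $1$. A *terminator* is a set $\Lambda\subseteq\{1,2\}$, with $\mathrm{Dir}(\Lambda)=\Lambda$. We say that a cell with index $k$ *flips* bits $1,\dots,k$ of an $n$-bit counter, and that a terminator flips all bits.

A *block* is a sequence of cells followed by a terminator, subject to three conditions.

1. The counter starts at zero. Each cell with index $k$ finds bits $1,\dots,k-1$ equal to $1$ and bit $k$ equal to $0$. The terminator finds all bits equal to $1$.
2. The triples are the consecutive length-three windows of a word $\#c_1\cdots c_m\#$.
3. Some $c_j$ carries a machine state, and the first such state is not rejecting. The terminator is $\emptyset$ if this state is accepting, $\{1\}$ or $\{2\}$ if it is existential, and $\{1,2\}$ if it is universal.

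Condition 1 says that each cell increments the counter, and it forces $m=2^n-1$. The terminator resets the counter. Hence two cells in consecutive blocks have the same position exactly when every bit is flipped an even number of times from the first cell, included, to the second, excluded.

Let $I_0$ be passed by the words whose labels spell a block containing the initial configuration. For $i=1,2$, let $I_i$ be passed by the words of $\Sigma_g^*\Sigma_s$ having one of the following forms.

- (a) Zero or more cell letters, followed by a stop letter $(\Lambda,0)$ with $i\notin\Lambda$.
- (b) A terminator letter $(\Lambda,i)$, followed by a word spelling a block.
- (c) A word that starts at a cell with some triple $\tau$ and stops at a cell with middle symbol $\mu_i(\tau)$. It contains exactly one terminator letter, which has direction $i$, and its go letters flip every bit an even number of times.

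An automaton of constant size distinguishes these forms by their pattern of cells and terminators. The conditions on any one bit need constantly many states. So do all the remaining conditions, except for the initial configuration, which needs $O(n)$ states. Each test is therefore an intersection of deterministic automata of total size $O(n)$. Let $V$ be their disjoint union, and let $I_i$ consist of the corresponding initial states.

In a certified tree, the root begins a block containing the initial configuration. A terminator with $i\in\Lambda$ can only use form (b), so its $i$th child also begins a block. A cell whose block has $i\in\Lambda$ can only use form (c). Thus the $i$th child block contains the $i$th successor configuration. By Condition 3 and finiteness, the blocks form an accepting computation tree.

Conversely, write an accepting computation tree as blocks. A node whose block has terminator $\Lambda$ has a probe of form (a) if $i\notin\Lambda$, and of form (b) or (c) if $i\in\Lambda$. The root has a probe passing $I_0$. ∎

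### B. From Certified Trees to Saturated Policies

Given a test instance $\mathcal A$, define a system $G_{\mathcal A}$ with states
$$V\cup\{m_\gamma:\gamma\in\Gamma\}\cup\{\sigma,\sigma_0,t,r,r',u,u_a,u_b,\top,\bot\}.$$
The only non-secret state is $\top$, and $X_0=\{\sigma,\sigma_0,t\}$. We call the states $m_\gamma$ *markers*.

All events are observable. They are the letters of $\Sigma$, the events $a$ and $b$, the set $H=\{h_0,h_1,h_2\}$, an event $g_\gamma$ for each label, and a set $Z$ containing an event $z_{\gamma\gamma'}$ for each unordered pair of distinct labels. The state $\top$ has a self-loop on every event **outside** $H\cup\{a,b\}$. The table lists all other transitions, with $p$ ranging over $V$.

| Event | Transitions |
|---|---|
| $h_0$ | $\sigma_0\to\{t\}\cup I_0$ |
| $h_i$, $i=1,2$ | $\sigma\to\{t\}\cup I_i$ |
| $\ell=(\gamma,d)\in\Sigma_g$ | $\sigma\to\sigma$; $\ t\to t$; $\ p\to\delta(p,\ell)$; $\ m_\gamma\to\top$ |
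| $\ell=(\gamma,0)\in\Sigma_s$ | $t\to\{\bot,u\}$; $\ \sigma,u,m_\gamma\to\top$; $\ p\to\top$ if $\delta(p,\ell)\notin F$ |
| $g_\gamma$ | $t\to m_\gamma$ |
| $z_{\gamma\gamma'}$ | $\sigma,r',\bot\to\bot$; $\ m_\gamma,m_{\gamma'}\to\top$ |
| $e\in\{a,b\}$ | $t,r\to\{r,u_e\}$; $\ u_e\to\top$; $\ \sigma,r'\to r'$ |

Every state has an outgoing transition, so the language is live, as assumed in [1].

Informally, a policy writes the label $\gamma$ by monitoring $g_\gamma$, and $Z$ prevents it from writing two labels at once. The events $a,b$ force it to hide $h_i$. Hiding $h_i$ must then be justified by a probe that passes $I_i$.

We will use three observations.

- **(O1)** Every policy leaks on $\{\bot\}$.
- **(O2)** No policy leaks on a subset of $\{m_\gamma,\top\}$, or on a subset of $\{\bot,u,\top\}$ that contains $\top$. Indeed, every nonempty string executable from such a set can end in $\top$.
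- **(O3)** If $\theta$ hides $a$, $b$ or a stop letter, then $\top\in\phi(\{t\},\theta)$. It suffices to execute that event twice.

Call $\iota$ a *side set* if $r\in\iota\subseteq\{r,r',u_a,u_b,\top\}$. A *ray* of a policy is an infinite history over $\{a,b\}$ along which, from some point on, the letters alternate and both are monitored.

**Lemma 3.** A policy with a ray leaks on every side set. A policy that leaks on a side set not containing $r'$ has a ray.

*Proof.* Along a history over $\{a,b\}$, the sets $\iota_w$ remain side sets. Once both letters are monitored and alternate, the estimate before an event $e$ does not contain $u_e$. Since $\top$ has no transition on $e$, the next estimate is exposed. This proves the first claim.

Suppose that $r'$ is absent. Observing an event outside $\{a,b\}$ then leads to a subset of $\{\top\}$. By (O2), a leaking history uses only $a$ and $b$. All its estimates contain $r$, so they contain $\top$ whenever $a$ or $b$ is hidden. An exposed estimate therefore has both letters monitored and no hidden cycle. So the history is infinite. Two equal consecutive letters also produce $\top$, so it is a ray. ∎

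**Lemma 4.** No policy is saturated on $\{t\}\cup I$, for any $I\subseteq V$.

*Proof.* First suppose that $\Omega$ is saturated on a side set not containing $r'$. By Lemma 3 it has no ray. Following $abab\cdots$, we thus reach a history $w$ at which some $e\in\{a,b\}$ is hidden. A ray of $(\Omega/w)^{\{e\}}$ would give a ray of $\Omega$. By Lemma 3 this extension does not leak on $\iota_w$, contradicting Theorem 1.

Now suppose that $\Omega$ is saturated on $\{t\}\cup I$. If its first decision $\theta$ contains $a$ or $b$, observing that event leads to a side set not containing $r'$. This contradicts heredity. So both events are hidden, and we take $D=\{a\}$.

The set $B^D$ contains $r,u_b,\top$, and $B=B^D\cup\{u_a\}$. Thus $B^D$ is not exposed, and $\alpha(B^D,e)=\alpha(B,e)$ for all $e\in\theta$. Moreover, $\alpha(B^D,a)$ is a side set not containing $r'$, and $\Omega$ has no ray because $a,b\notin\theta$. By (R2) and Lemma 3, $\Omega^D$ does not leak. This contradicts Theorem 1. ∎

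Call $\iota$ a *main set* if $\{\sigma,t\}\subseteq\iota\subseteq\{\sigma,\sigma_0,t\}\cup V$.

**Lemma 5.** Let $\Omega$ be saturated on a main set $\iota$. Then $\Omega$ leaks on $\{t\}\cup I_i$ for $i=1,2$, and also for $i=0$ if $\sigma_0\in\iota$.

*Proof.* For each such $i$ we have $\alpha(B,h_i)=\{t\}\cup I_i$. By Lemma 4 and heredity, $h_i\notin\theta$. So $\Omega^D$ leaks on $\iota$ for $D=\{h_i\}$. We exclude the first two alternatives in (R2).

The set $B^D\cup V$ is closed under the events hidden by $\theta$. Indeed, the successors under $h_i$ lie in $\{t\}\cup V$. A transition leaving $V$ enters $\top$ by a stop letter, and if that letter is hidden, then $\sigma$ already puts $\top$ in $B^D$. Hence
$$B^D\subseteq B\subseteq B^D\cup V.$$
If $B^D$ were exposed with a hidden cycle, the same would hold for $B$, and $\Omega$ would leak on $\iota$.

Let $e\in\theta$. If $e\notin\Sigma_g$, then $\alpha(B^D,e)=\alpha(B,e)$. If $e\in\Sigma_g$, both sets contain $\sigma$ and they differ only within $V$. Every string executable from $V$ is executable from $\sigma$, and if it leads from $V$ to $\top$, it also leads from $\sigma$ to $\top$. The two sets therefore give the same value of $\kappa$. In both cases, $\Omega/e$ does not leak on $\alpha(B^D,e)$.

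Only the third alternative remains: $\Omega$ leaks on $\alpha(B^D,h_i)=\{t\}\cup I_i$. ∎

A decision *selects* $\gamma$ if it contains $\Sigma\cup Z\cup\{a,b,g_\gamma\}$ and no $g_{\gamma'}$ with $\gamma'\ne\gamma$.

**Lemma 6.** Suppose that $\Omega$ does not leak on a main set $\iota$ but leaks on $\{t\}\cup I$, where $I\subseteq V$. Then $\Omega$ has a history in $\Sigma_g^*\Sigma_s$ that passes $I$ and in which the decision preceding each letter selects the label of that letter.

*Proof.* For a history $y\in\Sigma_g^*$, let $B_y$ and $C_y$ be the estimates from $\iota$ and from $\{t\}\cup I$, respectively. Both contain $t$. The set $B_y$ contains $\sigma$, while $C_y$ contains none of $\sigma,\sigma_0,r'$. Put $M_y=\{m_\gamma:g_\gamma\notin\theta(y)\}$.

*Claim.* If $\top\notin C_y$, then $\theta(y)$ contains $\Sigma\cup Z\cup\{a,b\}$ and at most one $g_\gamma$, and
$$B_y\subseteq\{\sigma,\sigma_0,t\}\cup V\cup M_y,\qquad C_y=\{t\}\cup\delta(I,y)\cup M_y.\tag{2}$$

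We argue by induction on $y$. If $y=y'(\gamma,d)$, then $C_{y'}$ contains neither $\top$ nor $m_\gamma$. By induction, neither does $B_{y'}$. Thus, before closure under hidden events, the two sets at $y$ are a main set and $\{t\}\cup\delta(I,y)$. This is also true for $y=\epsilon$.

By (O3), the events $a,b$ and all stop letters are monitored at $y$. A hidden path from a main set can then enter $\top$ only from a marker in $M_y$. These markers belong to $C_y$, so there is no such path, and $B_y$ is exposed. It has no hidden cycle, because $\Omega$ does not leak on $\iota$. The loops at $\sigma$ and $\bot$ force $\Sigma_g\cup Z\subseteq\theta(y)$, which gives (2). If distinct $g_\gamma,g_{\gamma'}$ were monitored, then $\alpha(B_y,z_{\gamma\gamma'})=\{\bot\}$, and $\Omega$ would leak on $\iota$ by (O1). The claim follows.

Take a leaking history from $\{t\}\cup I$. It cannot consist only of go letters. In the finite case, the claim excludes a hidden cycle. In the infinite case, (2) would make it leaking from $\iota$ as well. It therefore has a prefix $ye$ with $y\in\Sigma_g^*$ and $e\notin\Sigma_g$, and $\Omega/ye$ leaks on $J=\alpha(C_y,e)$.

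- If $e\in H$, then $J=\emptyset$. If $e=g_\gamma$, then $J\subseteq\{m_\gamma,\top\}$. Both contradict (O2).
- If $e\in\{a,b\}$, then $J$ is a side set not containing $r'$. By Lemma 3, $\Omega/ye$ has a ray and leaks on the side set $\alpha(B_y,e)$. Then $\Omega$ leaks on $\iota$, a contradiction.

Hence $e\in Z\cup\Sigma_s$ and $J\subseteq\{\bot,u,\top\}$. By (O2), $\top\notin J$. Since $\top$ loops on all letters of $ye$, it is absent from $C_{y'}$ for every prefix $y'$ of $y$, and the claim applies to all of them. If $e\in Z$, then (2) gives $J\subseteq\{\top\}$, which is impossible. So $e$ is a stop letter, and $\top\notin J$ implies that $ye$ passes $I$.

Finally, before each letter of $ye$, the marker of its label is absent, since otherwise $\top$ would appear. By the claim, the decision at that point selects this label. ∎

**Theorem 3.** The system $G_{\mathcal A}$ has a saturated policy if and only if $\mathcal A$ has a certified tree. In that case, $K^*(G_{\mathcal A})$ is at least the smallest height of a certified tree.

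*Proof.* (*Necessity*): Let $\Omega$ be saturated. We build $T$ from the root, maintaining that each $y\in T$ is a history for which $\iota_y$ is a main set.

By heredity and Lemmas 5 and 6, $\theta(y)$ selects a label, which we call $\lambda(y)$. Then $B_y$ consists of a main set and the markers other than $m_{\lambda(y)}$. So $B_y$ is exposed, and each child $y(\lambda(y),d)$ again has a main set.

Every branch of $T$ is executable from $\sigma$ and has all its prefixes exposed. Hence $T$ is finite, of height at most $\kappa(\Omega,X_0)$. The histories supplied by Lemmas 5 and 6 are the probes required by Definition 3.

(*Sufficiency*): Let $(T,\lambda)$ be certified. Define $\Omega$ by the events that it hides.

- At $y\in T$, hide $h_1$, $h_2$ and all $g_\gamma$ with $\gamma\ne\lambda(y)$. At the root, also hide $h_0$.
- At a history $w\notin T$, hide $h_1,h_2$ if $\sigma\in\iota_w$. Hide $b$ if $r'\in\iota_w$ and $\top\notin\iota_w$. Hide nothing else.

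This policy has finitely many states, since it stores either a node of $T$ or the set $\iota_w$. At nodes of $T$, the set $\iota_y$ is main. By induction from the transition table, every other $\iota_w$ has one of the following types.

- **(A)** A set with $\{\sigma,t,\top\}\subseteq\iota_w\subseteq\{\sigma,t,\top\}\cup V$. This type is entered from $T$ by a go letter with the wrong label, and is preserved by go letters.
- **(B)** A side set containing $r'$. This type is reached by $a$ or $b$.
- **(C)** The empty set, a single marker, or a subset of $\{\bot,u,\top\}\cup\{m_\gamma:\gamma\in\Gamma\}$ containing $\top$. All events are monitored here, and all successors have type (C).

The estimates of types (A) and (B) contain $\top$. The only exposed estimates are thus those at nodes of $T$ and the single markers, and none of them has a hidden cycle. Since $T$ is finite and a single marker is followed by $\{\top\}$ or $\emptyset$, there is no leaking history.

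It remains to check that all extensions leak, using (R2).

*At $y\in T$, with some $g_\gamma\in D$.* The set $B^D$ contains $\sigma$ but none of $m_\gamma,m_{\lambda(y)},\top$. The event $z_{\gamma\lambda(y)}$ leads to $\{\bot\}$, and (O1) applies.

*At $y\in T$, with $D\subseteq H$.* Choose $h_i\in D$ and a probe from $y$ that passes $I_i$. Under $\Omega/y$, this probe takes $\{t\}\cup I_i$ to $\{\bot,u\}$. From then on $\Omega$ monitors every event, so repeating an event of $Z$ gives a leaking history.

*At type (A).* Choose $h_i\in D$ and a go letter $\ell$. Along $\ell\ell\ell\cdots$, the policy hides only $h_1,h_2$. The estimates from $\{t\}\cup I_i$ contain $t$ and stay in $\{t\}\cup V$, so this history is leaking.

*At type (B).* An extension exists only when $\top\notin\iota_w$, and then $D=\{b\}$. We have $B^D=\iota_w$, and any event of $Z$ leads to $\{\bot\}$.

Type (C) has no extensions. By Theorem 1, $\Omega$ is saturated. ∎

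### C. Complexity and Size of the Saturation Delay

**Theorem 4.** The following hold for nondeterministic finite automata and finite-state policies, even when $E_o=E$ and exactly one state is non-secret.

i) Deciding whether a saturated policy exists is 2EXPTIME-complete.

ii) There is $c>0$ such that, for every sufficiently large $N$, some system with $N$ states and $O(N^2)$ events satisfies
$$2^{2^{cN}}\le K^*(G)<\infty.$$

Consequently, the largest finite saturation delay of an $N$-state system is $2^{2^{\Theta(N)}}$.

*Proof.* The upper bounds are given by Theorem 2.

Every language in 2EXPTIME is accepted by an alternating Turing machine in exponential space [15]. Apply Lemma 2 with $n$ polynomial in the input length, and then Theorem 3. The system $G_{\mathcal A}$ has $|V|+|\Gamma|+10=O(n)$ states and $O(n^2)$ events, and it is constructed in polynomial time. This proves i).

For ii), take a fixed deterministic machine that, on empty input, increments a binary counter on its $2^n-3$ inner cells until overflow and then accepts. Its computation has at least $2^{2^n-3}$ steps. Lemma 2 and Theorem 3 give a system with $O(n)$ states and
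$$2^{2^n-3}\le K^*(G_{\mathcal A})<\infty.$$
Adding unreachable secret states with self-loops gives all sufficiently large $N$. ∎

**Remark 1** (Memory). By Lemma 1, every saturated policy for the systems in ii) has at least $2^{2^{cN}}/(N2^N)$ states. Doubly exponential memory is therefore also unavoidable.

## VI. Conclusion

This paper has characterized the finite-state sensor activation policies that no additional observation delay can improve. Their existence is 2EXPTIME-complete to decide, and the least delay they require is doubly exponential in the worst case. The lower bounds use nondeterministic systems and a growing event set, so the case of a fixed number of sensors remains open. Policies with infinite memory are also left open. For them, exposures can be unbounded without any single one being infinite, and Lemma 1 no longer applies.
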